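\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On Miscorrections and Guaranteed Error Correction Capability of GLDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of miscorrections on the guaranteed error correction capability of generalized LDPC codes under the parallel bit flipping algorithm is studied. The codes have column weight $\gamma\geq3$ and a binary linear sub-code correcting $t\geq1$ errors. A bit is flipped when at least $c=\lfloor\gamma/2\rfloor+1$ of its checks request it. It is shown that the algorithm always reaches a fixed point. If its miscorrection-free version corrects all patterns of up to $\tau$ errors, then the algorithm itself corrects all patterns of up to $(1-\lambda)\tau$ errors, where $\lambda=(\gamma-c)t/(c(t+1))$. No assumption on girth or expansion is needed. For sub-codes of minimum distance exactly $2t+1$, the factor $1-\lambda$ is asymptotically optimal as $\gamma+t\to\infty$, even at arbitrarily large girth. Miscorrections can also help. If the sub-code is not a repetition code, and $\gamma\geq5$ or $t\geq2$, there are codes on which the algorithm corrects a linear number of errors while its miscorrection-free version fails on a constant number. For every flipping threshold $c\leq\gamma/2$ and every sub-code of distance $2t+1$, there are codes on which the opposite happens.
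\end{abstract}

\begin{center}\textbf{\small Index Terms}\end{center}
{\small Generalized low-density parity-check codes, bit flipping algorithms, miscorrections, trapping sets, stall patterns}

\section{Introduction}\label{intro}
A generalized low-density parity-check (GLDPC) code \cite{tanner} places a short sub-code at each check node of a bipartite graph. In the parallel bit flipping algorithm, every check decodes the bits it sees, and a bit changes when a majority of its checks ask for the change. A check that sees more errors than the sub-code can correct may settle on a wrong codeword. Such a \emph{miscorrection} can create new errors, which can cause further miscorrections.

Many analyses avoid this difficulty by assuming a genie that silences every check with too many errors. Decoding then becomes a peeling process, whose failures depend on the graph alone. Miladinovic and Fossorier \cite{mf} used this failures-only model to bound the error correction capability of GLDPC codes. It also underlies error floor estimates based on stall patterns; see H\"ager and Pfister \cite{hp} and, recently, Mirri \textit{et al.} \cite{mirri}. For random errors, Jian \textit{et al.} \cite{jpn} accounted for miscorrections by density evolution of an extrinsic decoder, and \cite{hp} gives a decoder designed to approach the performance of the genie.

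Worst case results that allow miscorrections rest on hypotheses about the graph. Chilappagari \textit{et al.} \cite{cnvm}, extending the method of Sipser and Spielman \cite{ss}, proved that the parallel bit flipping algorithm corrects a linear number of errors when small sets expand by more than $\gamma(t+2)/(2(t+1))$. They deduced a bound in terms of the girth, and pointed out that the failures-only assumption does not hold in general. Burshtein \cite{burshtein} proved linear error correction for almost all codes of the regular ensemble when $\gamma\geq4$, or $\gamma=3$ and $t\geq2$, with a suitable flipping threshold. Barg and Mazumdar \cite{bm} treated other random ensembles. Weaker expansion is known to suffice for more elaborate decoders \cite{coss,zg}.

In this paper we ask how far miscorrections can change the number of errors that a \emph{given} code is guaranteed to correct. We know of no earlier comparison of the two decoders that is valid on every graph. Let $w$ be the least weight of an error pattern that defeats the true decoder, and let $s$ be the same quantity when a genie prevents miscorrections. For the majority threshold $c=\lfloor\gamma/2\rfloor+1$ and $\gamma\geq3$, we prove that
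\[
w>(1-\lambda)(s-1),\qquad \lambda=\frac{(\gamma-c)t}{c(t+1)} .
\]
The loss factor $1/(1-\lambda)$ is less than $t+1$. It is also less than $(\gamma+1)/2$ for odd $\gamma$, and less than $(\gamma+2)/4$ for even $\gamma$. Thus any guarantee proved for this algorithm with a genie holds without one, up to an explicit constant. Two consequences are a girth bound that grows exponentially faster than that of \cite{cnvm} when $t\geq2$, and a purely spectral condition for correcting a linear number of errors.

We then examine the limits of this comparison. For sub-codes of distance $2t+1$, we construct codes of arbitrarily large girth whose ratio $w/s$ is $(1+o(1))(1-\lambda)$ as $\gamma+t\to\infty$. For the same sub-codes, we show that no constant factor is possible once $c\leq\gamma/2$. We also show that the genie does not give an upper bound on performance. If the sub-code is not a repetition code, and $\gamma\geq5$ or $t\geq2$, then $w$ can be linear in the length while $s$ stays bounded.

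Section \ref{prelim} fixes the notation and describes the decoders. Section \ref{main} proves the main theorem. Section \ref{tools} develops tools for building codes with prescribed small stall sets. These are used in Section \ref{tight} to prove asymptotic optimality, and in Section \ref{gaps} to obtain the two unbounded gaps. Section \ref{conc} lists some open questions.

\section{Preliminaries}\label{prelim}
We first give the graph notation and the decoding rules, and then describe the failures of the genie-aided decoder.

\subsection{Graph Theory Notation}
Graphs are finite and simple. A bipartite graph has variable nodes and check nodes. It is $(\gamma,\rho)$ regular if these have degrees $\gamma$ and $\rho$ respectively. For a set $X$ of variables and a check $u$, let $e_X(u)$ be the number of neighbors of $u$ in $X$. An \emph{$N$-fold lift} of a graph replaces each node by $N$ copies and each edge by a perfect matching between the copies of its ends. We write $a_+=\max(a,0)$, and $\dist$ denotes Hamming distance.

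\subsection{GLDPC Codes and Decoding Algorithms}
Throughout, $\gamma\geq3$ and $t\geq1$. The sub-code $\mathcal S$ is a nonzero binary linear code of length $\rho$ and minimum distance $d\geq2t+1$. A GLDPC code of length $n$ is given by a $(\gamma,\rho)$ regular graph $G$ with $n$ variables, together with a labeling of the edges at each check by the positions $1,\ldots,\rho$. A word is a codeword if every check sees a word of $\mathcal S$. If $\mathcal S$ has rate $r_0$, the code has rate at least $1-\gamma(1-r_0)$.

\textbf{Parallel bit flipping algorithm with threshold $c$, $1\leq c\leq\gamma$:} The following round is repeated.
\begin{itemize}
\item Each check either outputs a codeword of $\mathcal S$ or abstains.
\item A check with an output sends a flip message to every neighbor that disagrees with the output.
\item Every variable that receives at least $c$ flip messages changes its value.
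\end{itemize}
The \emph{majority threshold} is $c=\lfloor\gamma/2\rfloor+1$. We consider three rules for the checks. In each, a check abstains when the stated output is not available.
\begin{enumerate}
\item \emph{Nearest codeword} \cite{cnvm}: output the nearest codeword, if it is unique.
\item \emph{Bounded distance} \cite{burshtein}: output the codeword within distance $t$, if there is one.
\item \emph{Failures only}: output the transmitted local codeword, if it is within distance $t$.
\end{enumerate}
The \emph{true decoder} uses rule 1 or rule 2, and all our results hold for both. The \emph{genie-aided decoder} uses rule 3 with the same threshold. By linearity we assume that the zero word is sent, and we identify a word with its set of corrupt variables. We put
\begin{equation}\label{par}
k=\gamma-c+1,\qquad \delta=2c-\gamma=c-k+1,\qquad \lambda=\frac{(k-1)t}{c(t+1)},
\end{equation}
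so that
\begin{equation}\label{oml}
1-\lambda=\frac{t}{t+1}\left(\frac{\delta}{c}+\frac1t\right).
\end{equation}
For the majority threshold, $k=\lceil\gamma/2\rceil$, and $\delta$ is $1$ for odd $\gamma$ and $2$ for even $\gamma$.

\subsection{Decoding Failures and Stall Sets}
\begin{defn}
Let $X$ be a set of variables in a bipartite graph. A check $u$ is \emph{heavy} for $X$ if $e_X(u)\geq t+1$, and \emph{light} otherwise. A nonempty set $X$ is a \emph{stall set} if each of its variables has at least $k$ checks that are heavy for $X$.
\end{defn}

For $c=1$ these are the usual stall patterns. Under all three rules, a light check sends flip messages to exactly its corrupt neighbors. Hence every nonempty fixed point, that is, every trapping set in the sense of \cite{cnvm}, is a stall set. The genie-aided decoder creates no errors, and it keeps an error exactly when that variable has at least $k$ heavy checks. It therefore fails if and only if the initial errors contain a stall set.

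\begin{defn}
For a given code and threshold, $s$ is the size of a smallest stall set, and $w$ is the least weight of an error pattern that the true decoder never corrects. We set $w=\infty$ if there is no such pattern.
\end{defn}

The two decoders are thus guaranteed to correct $s-1$ and $w-1$ errors respectively. Note that $t+1\leq s\leq n$.

\section{Stall Sets and Error Correction Capability}\label{main}
In this section we bound $w$ from below in terms of $s$. The proof uses a potential that decreases with every flip, but is large on any large set that contains no stall set.

\subsection{Definitions}
\begin{defn}
For $x\in\{0,1\}^\rho$, the \emph{cost} of $y\in\mathcal S$ is $\dist(x,y)$ if $y=0$, and $\dist(x,y)+1$ otherwise. Let $\varphi(x)$ be the least cost of a codeword. The \emph{potential} of a set $X$ of variables is
\[
\Phi(X)=\sum_u\varphi(x_u),
\]
where $x_u$ is the word seen by check $u$ when $X$ is the set of corrupt variables.
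\end{defn}

\textit{Notes:}
\begin{enumerate}
\item Taking $y=0$ at every check gives $0\leq\Phi(X)\leq\gamma|X|$.
\item Potential arguments are standard for serial flipping \cite{ss} and for threshold networks \cite{go}. The extra unit charged to nonzero codewords is what gives the asymptotically sharp constant here.
\end{enumerate}

\subsection{The Main Theorem}
\begin{te}\label{thm1}
Let $c>\gamma/2$. On any GLDPC code, the true decoder started from an error set $X_0$ makes at most $\gamma|X_0|/\delta$ flips in total, and so reaches a fixed point. Moreover,
\[
w\geq(1-\lambda)(s-1)+\lambda t .
\]
\end{te}
\begin{IEEEproof}
We need two lemmas.

\begin{lema}\label{descent}
Let $X$ be the set of corrupt variables before a round, and let $D$ be any subset of the variables flipped in that round. Then $\Phi(X\triangle D)\leq\Phi(X)-\delta|D|$.
\end{lema}
\begin{IEEEproof}
At each check $u$ choose a codeword $y_u$ of least cost for $x_u$. If $u$ has an output, then every other codeword is farther from $x_u$ by at least one. So the output has least cost, and we take it as $y_u$.

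Keep all the $y_u$ fixed and flip the variables of $D$. Each of them disagreed with $y_u$ at $c$ or more of its $\gamma$ checks. Its flip therefore changes the total cost by at most $-c+(\gamma-c)=-\delta$. Minimizing again over the $y_u$ cannot increase the cost.
\end{IEEEproof}

\begin{lema}\label{barrier}
If $|X|\geq t$ and $X$ contains no stall set, then
\[
\Phi(X)\geq\gamma|X|-2c\lambda(|X|-t).
\]
\end{lema}
\begin{IEEEproof}
Let $\Psi(X)=\sum_u(e_X(u)-t)_+$. Deleting a variable lowers $\Psi$ by the number of its heavy checks. Every nonempty subset of $X$ has a variable with at most $k-1$ checks that are heavy for that subset. Delete such variables one at a time until $t$ remain, at which point $\Psi=0$. This gives
\begin{equation}\label{peel}
\Psi(X)\leq(k-1)(|X|-t).
\end{equation}

Next we claim that every word $x$ of weight $e$ satisfies
\begin{equation}\label{local}
\varphi(x)\geq e-\frac{2t}{t+1}(e-t)_+ .
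\end{equation}
Since $d\geq2t+1$, we have $\varphi(x)\geq\min(e,2t+2-e)$. This proves (\ref{local}) for $e\leq t$. Now let $e=t+j$. If $1\leq j\leq t+1$, then $\varphi(x)\geq e-2(j-1)$, and $j-1\leq tj/(t+1)$. If $j>t+1$, the right side of (\ref{local}) equals $t-j(t-1)/(t+1)\leq1$, while $\varphi(x)\geq1$ because $x\neq0$.

Summing (\ref{local}) over the checks gives $\Phi(X)\geq\gamma|X|-\frac{2t}{t+1}\Psi(X)$. The lemma follows from (\ref{peel}) and (\ref{par}).
\end{IEEEproof}

List the flips of each round in any order and perform them one at a time. By Lemma \ref{descent}, the set reached after $f$ flips has potential at most $\gamma|X_0|-\delta f$. Since $\delta\geq1$ and $\Phi\geq0$, the first assertion follows.

Suppose that decoding fails. The final fixed point is then nonempty, so it is a stall set. If $X_0$ itself contains a stall set, then $|X_0|\geq s$, which exceeds the claimed bound because $0\leq\lambda<1$ and $t<s$. Otherwise, let $X$ be the set immediately before the first set in the sequence that contains a stall set. Then $|X|\geq s-1\geq t$, and at least $|X|-|X_0|$ flips were needed to reach $X$. By Lemma \ref{barrier},
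\[
\gamma|X|-2c\lambda(|X|-t)\leq\Phi(X)\leq\gamma|X_0|-\delta(|X|-|X_0|).
\]
As $\gamma+\delta=2c$, this says that $|X_0|\geq(1-\lambda)|X|+\lambda t$. The theorem follows.
\end{IEEEproof}

\textit{Remark:} Hard decision decoders of LDPC codes can oscillate \cite{xb}, and so can iterative decoders of product-like codes \cite{ofec}. Theorem \ref{thm1} shows that the present decoder cannot: every failure ends in a trapping set. It also shows that at least $\delta|T|/(2c)$ initial errors are needed to end in a given trapping set $T$.

\subsection{Girth and Spectral Gap}
Any lower bound on $s$ now yields a guarantee for the true decoder. We give two examples, both for the majority threshold.

\begin{cor}\label{girth}
If $G$ has girth at least $4r+2$, the true decoder corrects every error pattern of weight at most
\[
(1-\lambda)\,kt\sum_{i=0}^{r-1}\big((k-1)t\big)^i .
\]
\end{cor}
\begin{IEEEproof}
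We use the usual tree count \cite{tanner}. A stall set and its heavy checks induce a graph with variable degrees at least $k$ and check degrees at least $t+1$. In this graph, distinct paths of length at most $2r$ from a fixed variable have distinct ends. Hence $s\geq1+kt\sum_{i<r}((k-1)t)^i$, and Theorem \ref{thm1} applies.
\end{IEEEproof}

The bound of \cite{cnvm} grows with $r$ like $(\gamma t/(t+1)-1)^r$. The base $(k-1)t$ is larger for every $t\geq2$. For $\gamma=6$ and $t=3$, it is $6$ in place of $3.5$.

As noted in \cite{cnvm}, eigenvalues cannot certify the expansion required there. They can, however, exclude small stall sets.

\begin{cor}
Let $3\leq\gamma\leq\rho$ and $(k-1)t>\sqrt{(\gamma-1)(\rho-1)}$. There is an $\alpha>0$, depending only on $\gamma,\rho,t$, with the following property. If the second largest adjacency eigenvalue of $G$ is at most $\sqrt{\gamma-1}+\sqrt{\rho-1}$, then the true decoder corrects every pattern of at most $\alpha n$ errors.
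\end{cor}
\begin{IEEEproof}
Hsieh \textit{et al.} \cite[Theorem 1.11]{hmmp} prove that for every $\epsilon>0$ there is an $\alpha'(\epsilon,\gamma,\rho)>0$ such that, in any such graph, the left and right average degrees of an induced subgraph on at most $\alpha'n$ nodes satisfy
\[
(d_1-1)(d_2-1)\leq(1+\epsilon)\sqrt{(\gamma-1)(\rho-1)}.
\]
A smallest stall set and its heavy checks have $d_1\geq k$, $d_2\geq t+1$ and at most $(\gamma+1)s$ nodes. For small $\epsilon$ we conclude that $s>\alpha'n/(\gamma+1)$. Now apply Theorem \ref{thm1}, using $s-1\geq s/2$.
\end{IEEEproof}

For fixed $\gamma$, BCH sub-codes meet this condition with $t$ of order $\sqrt\rho$, and the rate of the code then tends to one as $\rho$ grows.

\section{Codes with Prescribed Small Stall Sets}\label{tools}
Each of our examples is built in three steps. We design a small graph, lift it to increase the girth, and complete it to a regular graph without creating new small stall sets. This section provides the last two steps and describes how the decoder acts on the result.

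\begin{defn}
A \emph{gadget} is a bipartite graph with variable degrees at most $\gamma$ and check degrees at most $\rho$.
\end{defn}

\begin{lema}\label{lift}
Every gadget $H$ has a lift of girth at least $g$, for any $g$. Given a cycle $Q$ of $H$, the lift can be chosen so that the preimage of $Q$ is a single cycle. Every stall set of a lift projects onto a stall set of $H$.
\end{lema}
\begin{IEEEproof}
The first statement is a standard consequence of the residual finiteness of free groups; see \cite{hoory} for quantitative versions. The last holds because the projection is injective on each neighborhood.

For the second we use an edge switch in the manner of Erd\H{o}s and Sachs \cite{es}. By taking disjoint copies, we obtain $N$-fold lifts of girth at least $g$ with $N$ as large as we please. Among these, for a fixed large $N$, choose one with the fewest cycles above $Q$. Suppose there are at least two. Fix an edge $vu$ of $Q$ and a copy $v_1u_1$ of it on a shortest one of these cycles. At least $N/2$ copies of $vu$ lie on the others. Since the degrees are bounded, one such copy $v_2u_2$ is at distance at least $g$ from $v_1u_1$.

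Replace these two edges by $v_1u_2$ and $v_2u_1$. The result is a lift in which two cycles above $Q$ have merged. A cycle through a new edge contains either an old path from $\{v_1,u_1\}$ to $\{v_2,u_2\}$, or an old path from $v_1$ to $u_1$ that avoids the edge $v_1u_1$. In both cases the cycle has length at least $g$. This contradicts the choice of the lift.
\end{IEEEproof}

\begin{lema}\label{complete}
Let $(k-1)t\geq2$, and let $H$ be a gadget of girth at least $g$. There are an $\alpha>0$ and $(\gamma,\rho)$ regular graphs $G$ of girth at least $g$, with $n$ arbitrarily large, such that:
\begin{enumerate}
\item[(a)] $H$ is an induced subgraph of $G$, and each node outside $H$ has at most one neighbor in $H$;
\item[(b)] every stall set of $G$ with at most $\alpha n$ variables is a stall set of $H$.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
Let $H$ have $n_H$ variables and $m_H$ checks. Put $h=\gamma n_H+\rho m_H$ and $\ell=\max(g,10h)+3$.

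Draw a $(\gamma,\rho)$ regular graph from the configuration model. The numbers of short cycles are asymptotically independent Poisson variables (see \cite{wormald,db}). So, with probability bounded away from zero, the graph is simple and has girth at least $\ell$. For $m\leq\gamma n/\rho$, the expected number of sets of $m$ nodes that span more than $1.1m$ edges is at most
\[
\binom{(\gamma+1)n}{m}2^{\gamma m}\left(\frac{\rho m}{\gamma n}\right)^{1.1m}\leq\left(A\,(m/n)^{0.1}\right)^m,
\]
where $A$ depends only on $\gamma$ and $\rho$. For a small $\alpha_0>0$, the sum over $1\leq m\leq\alpha_0n$ tends to zero. Hence, for large $n$ divisible by $\rho$, there is a regular graph $G_0$ of girth at least $\ell$ in which any $m\leq\alpha_0n$ nodes span at most $1.1m$ edges.

Identify the nodes of $H$ with nodes of $G_0$ of the same type at pairwise distance at least $\ell$. Call their $h$ neighbors \emph{ports}. Let $G_1$ be $G_0$ with the nodes of $H$ deleted. Any two ports are at distance at least $\ell-2$ in $G_1$. For each edge $vu$ of $H$, choose a port $u'$ adjacent to $v$ and a port $v'$ adjacent to $u$, never using a port twice. Replace the edges $vu'$ and $v'u$ by $vu$ and $v'u'$. The resulting graph $G$ is regular and satisfies (a). Each port has exactly one edge outside $G_1$. A cycle that lies neither in $H$ nor in $G_1$ therefore contains a path of $G_1$ between two ports. So $G$ has girth at least $g$.

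Let $X$ be a stall set with $|X|\leq\alpha n$, where $\alpha=\alpha_0/(\gamma+1)$, and let $Y$ be its set of heavy checks. Let $\Gamma$ be the subgraph of $G_1$ induced by the nodes of $X\cup Y$ outside $H$. Say that $\Gamma$ has $a$ variables, $b$ checks and $e$ edges. Then $e\geq ka-h$ and $e\geq(t+1)b-h$, while $e\leq1.1(a+b)$. The hypothesis gives $1/k+1/(t+1)\leq5/6$. Therefore
\[
a+b\leq\tfrac56(e+h)\leq\tfrac{11}{12}(a+b)+\tfrac56h,
\]
so $a+b\leq10h<\ell$, and $\Gamma$ is a forest. Its ports have degree at least one and its other nodes have degree at least two. If $\Gamma$ were nonempty, two leaves of one component would be ports at distance less than $10h<\ell-2$. Hence $X\cup Y$ lies in $H$, which proves (b).
\end{IEEEproof}

\begin{lema}\label{dyn}
Let $d=2t+1$, and let $H$ and $G$ satisfy condition (a) of Lemma \ref{complete}. Assume that all checks of $H$ have degree at most $2t+1$ in $H$, and exactly $2t+1$ if $c=1$. Then the edges of $G$ can be labeled so that one round of the true decoder maps each set $X$ of variables of $H$ to the set of those variables $v$ of $H$ for which either
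\begin{itemize}
\item $v\in X$ and $v$ has at least $k$ checks in $H$ that are heavy for $X$, or
\item $v\notin X$ and $v$ has at least $c$ such checks.
\end{itemize}
\end{lema}
\begin{IEEEproof}
Fix $y^*\in\mathcal S$ of weight $2t+1$. At each check of $H$, give the edges of $H$ positions in the support of $y^*$. A heavy check then sees a word within distance $t$ of $y^*$, and outputs $y^*$. All other checks, including all those outside $H$, output zero. This gives the stated rule for the variables of $H$. A variable outside $H$ receives at most one flip message, and none if the checks of $H$ have degree $2t+1$ in $H$. So it stays correct.
\end{IEEEproof}

The rule in Lemma \ref{dyn} commutes with taking preimages in a lift. It is therefore enough to follow the decoder on a gadget before lifting it. We need one more building block.

\begin{defn}
Let $q=(k-1)t-1\geq1$ and $m\geq2$. A \emph{ring} of length $m$ is a cycle with $m$ checks and $m$ variables, with $t-1$ pendant variables added at each check. A variable of degree $i$ in the ring has $k-i$ \emph{slots}. To \emph{fill} a slot is to join the variable to a check outside the ring.
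\end{defn}

\textit{Notes:}
\begin{enumerate}
\item A ring has $mt$ variables, and all its checks have degree $t+1$.
\item It splits into $m$ \emph{segments}, each consisting of one cycle variable, the next check and the pendant variables of that check. Each segment has $(k-2)+(t-1)(k-1)=q$ slots.
\end{enumerate}

\section{Tightness of the Bound}\label{tight}
In this section $c$ is the majority threshold, $d=2t+1$ and $q=(k-1)t-1\geq1$. The last condition means that $\gamma\geq5$ or $t\geq2$. Put
\[
\kappa=\frac1q\left(1+\frac{k-1}{q}\right),\qquad
\theta=\min\left\{\frac\delta c+k\kappa,\;1-\lambda+\frac1c+\kappa\right\}.
\]

\begin{te}\label{thm2}
Under these assumptions, for every $\epsilon>0$ and every $g$, there is a GLDPC code with sub-code $\mathcal S$, column weight $\gamma$ and girth at least $g$ for which $w\leq(\theta+\epsilon)s$. Moreover,
\begin{equation}\label{asym}
\theta\leq(1-\lambda)\big(1+O(\min\{1/t,\,t/\gamma\})\big)
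\end{equation}
with an absolute implied constant.
\end{te}

The construction has three parts. In a \emph{cascade}, miscorrections multiply a small set of errors. A \emph{lock} forces every stall set to contain the whole cascade. A \emph{fuse}, which meets no stall set, keeps the lock corrupt until the cascade has run its course.

\subsection{Cascades}
\begin{defn}\label{casc}
Let $J$ be a gadget with variable set $U$, variable degrees at most $\gamma-1$ and check degrees at most $2t+1$. Let $p$ of its checks, each of degree between $t$ and $2t$, be \emph{marked}. A set $X$ \emph{activates} a check $u$ if $e_X(u)\geq t+1$, or if $u$ is marked and $e_X(u)\geq t$. We call $J$ a \emph{cascade} if it has no stall set and there is a chain $U_0\subseteq\cdots\subseteq U_R=U$, with $R\geq1$, such that:
\begin{enumerate}
\item[(a)] each variable of $U_0$ has at least $k-1$ checks activated by $U_0$;
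\item[(b)] each variable of $U_{i+1}\setminus U_i$ has at least $c$ checks activated by $U_i$.
\end{enumerate}
\end{defn}

\begin{lema}\label{casc1}
There are cascades with $tp\leq(k-1)|U|$ and with $|U_0|/|U|$ arbitrarily close to $\delta/c$.
\end{lema}
\begin{IEEEproof}
We first define an ordinary graph $B$. For $L\geq2$, take vertices $b_1,\ldots,b_{(k-1)L}$ and split them into consecutive runs $I_1,\ldots,I_L$ of length $k-1$. Put $I_0=I_{L+1}=\emptyset$. Join $b_i$ to $b_j$ when $0<|i-j|\leq k-2$. For $0\leq j\leq L$, add a vertex $z_j$ adjacent to all of $I_j\cup I_{j+1}$. If $\delta=2$, also add a vertex $z'_j$ adjacent to all of $I_j$, for $1\leq j\leq L$.

Each $b_i$ has $\delta+1$ added neighbors, so its degree is at most $2(k-2)+\delta+1=\gamma-1$. An added vertex has degree at most $2k-2\leq\gamma-1$. All degrees are at least $k-1$. In the order
\[
z_0,\ z'_1,\ I_1,\ z_1,\ z'_2,\ I_2,\ z_2,\ \ldots,\ z'_L,\ I_L,\ z_L,
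\]
with the $z'_j$ omitted if $\delta=1$, every vertex has at most $k-1$ later neighbors. So $B$ has at most $k-1$ times as many edges as vertices, and it has no subgraph of minimum degree at least $k$.

Form $J$ by replacing each vertex by a block of $t$ variables, and each edge by a marked check joined to both blocks. Then $tp\leq(k-1)|U|$. A set for which a check is heavy must meet both of its blocks. A stall set would therefore give a subgraph of $B$ of minimum degree at least $k$, so there is none.

Let $U_0$ consist of the blocks of the added vertices and of $b_1,\ldots,b_{k-2}$. Obtain $U_1,U_2,\ldots$ by adding the remaining blocks one at a time, in order. A block activates all its checks, so condition (a) holds. Each remaining $b_i$ has $(k-2)+(\delta+1)=c$ neighbors whose blocks are already present, so (b) holds. Finally, $|U_0|/|U|\to\delta/(\delta+k-1)=\delta/c$ as $L\to\infty$.
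\end{IEEEproof}

\begin{lema}\label{casc2}
For every $\epsilon>0$ there is a cascade with $p=0$ and $|U_0|/|U|\leq1-\lambda+1/c+\epsilon$.
\end{lema}
\begin{IEEEproof}
Take alternating layers $W_0,K_0,W_1,\ldots,K_{R-1},W_R$ of variables and checks, with the following degrees. A check of $K_i$ has $t+1$ neighbors in $W_i$ and $t$ in $W_{i+1}$. A variable of $W_{i+1}$ has $c$ neighbors in $K_i$. A variable of $W_0$ has $k-1$ neighbors in $K_0$. For $0<i<R$, a variable of $W_i$ has $k-2$ neighbors in $K_i$. If $k=2$, the layers after $W_1$ are empty.

These degrees force $|W_1|=\lambda|W_0|$ and $|W_{i+1}|=\mu|W_i|$ for $i\geq1$, where
\[
\mu=\frac{(k-2)t}{c(t+1)},\qquad \lambda-\frac1c\leq\mu\leq\lambda .
\]
If $|W_0|$ is large and sufficiently divisible, all layer sizes are integers and the required biregular graphs between consecutive layers exist. Variable degrees are at most $c+k-2=\gamma-1$. The sets $U_i=W_0\cup\cdots\cup W_i$ satisfy (a) and (b).

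Let $X$ be a nonempty set of variables, and let $W_i$ be the first layer that it meets. No check in an earlier layer is heavy for $X$. So a variable of $X\cap W_i$ has at most $k-1$ heavy checks, and $X$ is not a stall set. Finally, $|U|/|U_0|\geq1+\mu+\cdots+\mu^R$, which tends to $1/(1-\mu)$ as $R\to\infty$.
\end{IEEEproof}

\subsection{From Cascades to Codes}
The lock in the next lemma acts like the rim of the generalized wheels of Erd\H{o}s \textit{et al.} \cite{efrs}, whose nodes have no degree to spare.

\begin{lema}\label{lock}
For every cascade, every $\epsilon>0$ and every $g$, there is a GLDPC code with sub-code $\mathcal S$, column weight $\gamma$ and girth at least $g$ such that
\[
\frac ws\leq\frac{|U_0|}{|U|}+\kappa\left(1+\frac{tp}{|U|}\right)+\epsilon .
\]
\end{lema}
\begin{IEEEproof}
\emph{Construction.} Let $M$ be a large multiple of $qt$. We build a gadget $H$ in four steps.
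\begin{enumerate}
\item Take $M$ copies of the cascade. Split their variables into groups of size $t$, so that the copies of $U_0$ together form a union of groups. Join each group to a new check, called a \emph{collector}.
\item Take a ring of length $m=M(|U|/t+p)/q$, called the \emph{lock}. Fill its $mq$ slots with the collectors and the marked checks, using each once. Every lock variable now has exactly $k$ checks, which we call its \emph{main} checks.
\item Split the lock variables into $m$ groups of size $t$. For each group, add $k-1$ new checks joined to the whole group. These are the \emph{supports}.
\item Take a second ring, of length $\lfloor m(k-1)/q\rfloor+1$. Fill $m(k-1)$ of its slots with the supports, using each once. Between $1$ and $q$ slots remain. Fill each with the root check of a new tree having $R$ generations of variables. In this tree each check has $t$ child variables, and each variable outside the last generation has $k-1$ child checks. The second ring and its trees form the \emph{fuse}.
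\end{enumerate}
Cascade variables have degree at most $\gamma$, and lock variables have degree $2k-1\leq\gamma$. Fuse variables have degree $k$, except for the leaves of the trees, which have degree $1<k$. Cascade checks have degree at most $2t+1$, and all other checks have degree $t+1$.

By Lemma \ref{lift}, take an $N$-fold lift $\widetilde H$ of girth at least $g$ in which the preimage of the lock is connected. Complete it by Lemma \ref{complete}, with $\alpha n\geq NM|U|$, and label the edges by Lemma \ref{dyn}.

\emph{Lower bound on $s$.} Suppose that a stall set of $H$ contains a fuse variable. That variable is not a leaf of a tree, and all its $k$ checks are heavy. These checks have degree $t+1$, so all their neighbors are in the set. As the fuse is connected, repeating this argument reaches a leaf, which is a contradiction. Thus no stall set of $H$ meets the fuse. If a stall set also missed the lock, no collector would be heavy, and some copy of the cascade would contain a stall set. So every stall set of $H$ meets the lock.

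By projection, a stall set $X$ of $\widetilde H$ misses the preimage of the fuse and meets the preimage of the lock. No copy of a support is heavy for $X$. Hence all $k$ main checks of a lock variable in $X$ are heavy. Ring checks and collectors have degree $t+1$. By connectedness, $X$ contains all copies of all lock variables, and then, through the collectors, all copies of all cascade variables. Together with Lemma \ref{complete}(b), this gives $s\geq NM|U|$.

\emph{Upper bound on $w$.} We follow the rule of Lemma \ref{dyn} in $H$. Let $X_0$ consist of the copies of $U_0$ and all variables of the lock and the fuse. We claim that after $i\leq R$ rounds the corrupt variables include the copies of $U_i$, the variables of both rings, and the first $R-i$ generations of each tree.

Assume this for some $i<R$. Every cascade check activated by a copy of $U_i$ is heavy, since each marked check has a corrupt neighbor in the lock. We then have the following.
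\begin{itemize}
\item A variable of the second ring, or of the first $R-i-1$ generations of a tree, has all its $k$ checks heavy.
\item A lock variable has $k-1$ heavy supports and at least one heavy ring check.
\item A variable in a copy of $U_0$ has $k-1$ heavy cascade checks and a heavy collector.
\item A variable in a copy of $U_{i+1}\setminus U_0$ has at least $c\geq k$ heavy cascade checks.
\end{itemize}
This proves the claim for $i+1$.

After $R$ rounds, the set $T$ of all cascade and lock variables is corrupt. All collectors, marked checks and ring checks of the lock are heavy for $T$. With (a) and (b) of Definition \ref{casc}, this shows that $T$ is a stall set. By Lemma \ref{dyn} it stays corrupt forever. So the preimage of $X_0$ is never corrected, and $w\leq N|X_0|$.

The trees have total size bounded independently of $M$. Hence, as $M\to\infty$,
\[
|X_0|=M|U_0|+mt\left(1+\frac{k-1}q\right)+O(1)=M\big(|U_0|+\kappa(|U|+tp)\big)+O(1).
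\]
Dividing by $M|U|$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
Lemma \ref{lock}, applied to the cascades of Lemmas \ref{casc1} and \ref{casc2}, gives the two terms in $\theta$. It remains to prove (\ref{asym}). Since $c\leq k+1\leq3(k-1)$, we have $1/(k-1)\leq3/c$.

For $t\geq2$, the inequality $q\geq(k-1)(t-1)$ gives $k\kappa\leq(1+3/c)\,t/(t-1)^2$. Using (\ref{oml}),
\[
\frac\delta c+k\kappa\leq\frac{t^2}{(t-1)^2}\left(1+\frac3t\right)\left(\frac\delta c+\frac1t\right)=(1-\lambda)\frac{(t+1)(t+3)}{(t-1)^2}.
\]
For all $t$, the inequality $q\geq(k-1)t/2$ gives $\kappa\leq3/q\leq18/c$. Since $1-\lambda\geq1/(t+1)$ and $c>\gamma/2$,
\[
1-\lambda+\frac1c+\kappa\leq(1-\lambda)\left(1+\frac{38(t+1)}{\gamma}\right).
\]
These two estimates imply (\ref{asym}).
\end{IEEEproof}

\begin{cor}
Let $\Pi$ be the limit, as $g\to\infty$, of the supremum of $s/w$ over the codes of girth at least $g$ with column weight $\gamma$ and a given sub-code of distance $2t+1$. For the majority threshold,
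\[
\Pi=(1-o(1))\,\frac{c(t+1)}{\delta t+c}\qquad\text{as }\gamma+t\to\infty,
\]
uniformly in the sub-code. For fixed $t$, $\Pi\to t+1$ as $\gamma\to\infty$. For fixed $\gamma$, as $t\to\infty$, $\Pi$ tends to $(\gamma+1)/2$ if $\gamma$ is odd and to $(\gamma+2)/4$ if $\gamma$ is even.
\end{cor}
\begin{IEEEproof}
The fraction equals $1/(1-\lambda)$. Since $s\to\infty$ with the girth, Theorem \ref{thm1} gives $\Pi\leq1/(1-\lambda)$. Theorem \ref{thm2} gives $\Pi\geq1/\theta$, and $\min\{1/t,t/\gamma\}\leq\min\{1/t,\gamma^{-1/2}\}\to0$.
\end{IEEEproof}

\section{Unbounded Gaps}\label{gaps}
We now show that Theorem \ref{thm1} has no converse, and that its hypothesis on the threshold cannot be weakened.

\subsection{Miscorrections That Help}
A wrong codeword can be right in one position. A single flip message sent to that position may be enough to break up a stall set.

\begin{te}\label{thm3}
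Let $c>\gamma/2$, $(k-1)t\geq2$ and $d<\rho$. For every $g$ there are constants $s_0$ and $\beta>0$, and arbitrarily long GLDPC codes with sub-code $\mathcal S$, column weight $\gamma$ and girth at least $g$, such that $s\leq s_0$ and $w>\beta n$.
\end{te}
\begin{IEEEproof}
Take a ring of length $d+1$. Add $q$ checks, called \emph{hubs}, each of which fills one slot in every segment. All variables now have degree $k$, and each hub has degree $d+1\leq\rho$. By Lemma \ref{lift}, take a lift $H$ of girth at least $g$ in which the preimage of the ring is connected.

The set $T$ of all variables of $H$ is a stall set. It is the only stall set of $H$, because a variable in a stall set has all its checks heavy, and a heavy ring check has all its neighbors in the set. Complete $H$ to $G$ by Lemma \ref{complete}. Then $s\leq s_0:=|T|$.

Fix $y^*\in\mathcal S$ of weight $d$. At one hub $u$, assign the support of $y^*$ to $d$ of the $d+1$ edges of $H$, and let $v$ be the variable on the remaining edge. Label all other edges arbitrarily. When $T$ is the set of corrupt variables, $u$ sees a word at distance one from $y^*$. It miscorrects to $y^*$ and sends a flip message to $v$. Each of the $\gamma-k=c-1$ checks of $v$ outside $H$ sees a single error and also sends a flip message. So $v$ flips, and $T$ is not a fixed point.

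Let $\beta=\alpha/(\gamma+1)$, with $\alpha$ as in Lemma \ref{complete}. By Theorem \ref{thm1}, decoding of at most $\beta n$ errors ends in a fixed point with at most $\alpha n$ errors. If this fixed point were nonempty, it would be a stall set of $G$, hence of $H$, hence equal to $T$. So it is empty.
\end{IEEEproof}

\textit{Remark:} Use these codes on a binary symmetric channel with fixed crossover probability $0<\eta<\beta$. The frame error probability of the genie-aided decoder is at least $\eta^{s_0}$ at every length. That of the true decoder decreases exponentially in $n$, by the Chernoff bound.

\subsection{Thresholds Below a Strict Majority}
\begin{te}\label{thm4}
Let $1\leq c\leq\gamma/2$ and $d=2t+1$. For every $g$ there are constants $w_0$ and $\alpha>0$, and arbitrarily long GLDPC codes with sub-code $\mathcal S$, column weight $\gamma$ and girth at least $g$, such that $w\leq w_0$ and $s>\alpha n$.
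\end{te}
\begin{IEEEproof}
Here $k>c$ and $k\geq3$, so Lemma \ref{complete} applies. Take variables $v_1,\ldots,v_c$ and blocks $A_1,B_1,\ldots,A_k,B_k$ of $t$ variables each. For every $i\leq c$ and $j\leq k$, add a check joined to $v_i$, $A_j$ and $B_j$. Each check has degree $2t+1$, each $v_i$ has degree $k$, and each block variable has degree $c<k$. A stall set cannot contain a block variable, and without block variables no check is heavy. So neither this gadget nor any of its lifts has a stall set.

Take an $N$-fold lift of girth at least $g$, complete it by Lemma \ref{complete} and label it by Lemma \ref{dyn}. Then $s>\alpha n$. Suppose that the corrupt variables are the copies of all the $v_i$ and all the $A_j$. Every check of the lifted gadget is heavy. In one round the $v_i$ stay corrupt, the $A_j$ are corrected and the $B_j$ become corrupt. The next round restores the initial pattern. Thus $w\leq w_0:=N(c+kt)$.
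\end{IEEEproof}

\section{Concluding Remarks}\label{conc}
With a strict majority threshold, miscorrections reduce the guaranteed error correction capability of a GLDPC code by at most a constant factor, whatever the graph and the labeling. The factor is small at low column weight. For $t=3$, the true decoder retains at least $5/8$ of the capability of the genie-aided decoder when $\gamma=3$, and at least $3/4$ when $\gamma=4$, up to rounding. Designing the graph to avoid small stall sets therefore gives a rigorous guarantee. By Theorem \ref{thm3}, however, the presence of a small stall set does not by itself imply an error floor.

Theorem \ref{thm2} determines the worst loss only asymptotically, and only for sub-codes of distance $2t+1$. Its exact value for fixed $\gamma$ and $t$ remains open, as does the improvement available from sub-codes of distance $2t+2$. Our results also do not cover the usual decoders of product and staircase codes, in which each bit has two checks that act in turn. It would be useful to know the corresponding factor for those decoders.

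\end{document}
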